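# Semifactual Explanations up to Isomorphism: Complexity and Approximability for Graph Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A semifactual explanation for a Graph Neural Network (GNN) is a graph that keeps the predicted label and lies as far as possible from the input, within a given set of allowed edge perturbations. When distance counts the perturbed pairs, semifactuals are known to have the same complexity as counterfactuals. That distance, however, can place a graph far from a renamed copy of itself. In this paper, we ask for the farthest graph up to isomorphism, that is, in graph edit distance. Counterfactual reasoning then remains in NP, whereas semifactual reasoning becomes $\Sigma_2^p$-complete, under Turing reductions, for *every* fixed polynomial-time classifier with finitely many labels. For each such classifier, we also prove that approximating the optimal distance is NP-hard within any factor below $2$, and $\Sigma_2^p$-hard within any factor below $3/2$. Neither constant can be raised: for a constant classifier, factor $2$ is attained in polynomial time, and factor $3/2$ with an NP oracle.

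## 1 Introduction

Predictions of GNNs are often explained by showing a modified input. A counterfactual is a closest graph with a different label. A semifactual is a farthest graph with the same label, and supports statements of the form "even if this much had changed, the outcome would be the same" [Aryal and Keane, 2023].

Alfano *et al.* [2026] introduced semifactuals for GNNs, measuring distance by the symmetric difference of the edge sets. They showed that the decision problems for semifactuals and counterfactuals are both NP-complete. Their distance depends on the names of the nodes, which a GNN ignores. This raises a question: is the farthest graph a different graph at all? Their running example shows why it matters.

**Example 1.** Represent acetone with one node per atom and one edge per bonded pair. The central carbon $c_2$ is adjacent to $c_1$, $c_3$ and the oxygen. Carbon $c_1$ carries hydrogens $h_1,h_2,h_3$, and $c_3$ carries $h_4,h_5,h_6$. Every pair containing a carbon may be perturbed. Alfano *et al.* [2026] offer propanal as a semifactual at distance 6, and methyl vinyl ether as a counterfactual at distance 4.

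Now rename the carbons by $c_2\mapsto c_1\mapsto c_3\mapsto c_2$. Of the nine edges, only $c_1c_2$ survives. Thus acetone is at distance 16 from acetone, and of course keeps its label. Moreover, deleting $c_2c_3,c_1h_1$ and adding $c_1c_3,c_2h_1$ already produces propanal. As a molecule, the proposed semifactual is at most 4 edits away. □

The natural remedy is to minimize the distance over renamings. For counterfactuals this puts a minimum inside a minimum. For semifactuals it puts a minimum inside a maximum, and we determine what that costs.

**Contributions.** The following results concern an arbitrary fixed classifier that runs in polynomial time and has finitely many labels. The graph and the perturbation set form the input, and hardness is under polynomial-time Turing reductions.

- We define *structural* semifactuals, which still generalize factual explanations (Section 3).
- We prove that their decision problem is $\Sigma_2^p$-complete, even if no feature vector is shared by more than two nodes. The counterfactual problem stays in NP (Sections 3 and 4).
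- We prove that approximating the optimal distance is NP-hard below factor $2$ and $\Sigma_2^p$-hard below factor $3/2$ (Section 4). The latter is our main technical result.
- We match both factors for constant classifiers, so no larger factor holds for all classifiers (Section 5).

## 2 Preliminaries

An *attributed undirected graph* (AUG) is a triple $\mathcal G=(V,E,\mathbf X)$, where $(V,E)$ is a simple graph and $\mathbf X$ gives each node a rational feature vector of a fixed dimension $d\ge1$. Edges are unordered pairs. The *multiplicity* of $\mathcal G$ is the largest number of nodes sharing a feature vector.

A *classifier* is a polynomial-time computable map $\Phi$ from AUGs to a finite label set $C$. Any fixed GNN evaluated in polynomial time is a classifier. We make no assumption on its architecture or weights.

An *instance* is a pair $I=(\mathcal G,E^p)$, where the *perturbation set* $E^p$ consists of node pairs, called *slots*. For $S\subseteq E^p$ we write $\mathcal G\oplus S=(V,E\Delta S,\mathbf X)$.

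A *renaming* is a permutation $\pi$ of $V$ that preserves features. The *edit distance* between $\mathcal G$ and $\mathcal G'=(V,E',\mathbf X)$ is
$$\delta(\mathcal G,\mathcal G')=\min_\pi|\pi(E)\,\Delta\,E'|,$$
where $\pi$ ranges over renamings (see [Grohe, 2024]). The pairs in $\pi(E)\Delta E'$ are the *mismatches* of $\pi$.

We put $f_I(S)=\delta(\mathcal G,\mathcal G\oplus S)$, omitting $I$ when it is clear. Counting edges, using the identity renaming, and reusing an optimal renaming give, respectively,
$$\big||S\setminus E|-|S\cap E|\big|\le f(S),\qquad f(S)\le|S|,\qquad |f(S)-f(S')|\le|S\Delta S'|.\tag{1}$$

An *$r$-approximation* of a quantity $a\geq 0$ is a number in $[a/r,a]$. Approximation is hard for a complexity class if every language in the class can be decided in polynomial time with any oracle that returns such numbers.

## 3 Structural Semifactual Explanations

We keep the definition of Alfano *et al.* [2026] and change only the distance.

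**Definition 1 (Structural Semifactual).** Let $\Phi$ be a classifier and $I=(\mathcal G,E^p)$ an instance. A set $S\subseteq E^p$ is *valid* if $\Phi(\mathcal G\oplus S)=\Phi(\mathcal G)$. A *structural semifactual* is a graph $\mathcal G\oplus S$, with $S$ valid, that attains
$$\mathrm{sf}_\Phi(I)=\max\{f_I(S): S\text{ is valid}\}.$$

We write $\mathrm{sf}_0(I)=\max_{S\subseteq E^p}f_I(S)$ for the value under a constant classifier.

**Example 2.** In Example 1, the 16 perturbations that rename the carbons have $f(S)=0$. Every set of perturbations that produces propanal has $f(S)\le4$. □

**Relationships with other explanations.** The change of distance leaves factual explanations (smallest edge subsets that keep the label) untouched, and keeps counterfactuals in NP.

**Proposition 1.** Let $\Phi$ be a classifier.

1. If $E^p=E$, structural semifactuals are exactly the factual explanations.
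2. On graphs of multiplicity 1, they are exactly the semifactuals of [Alfano *et al.*, 2026].
3. Deciding whether some $S\subseteq E^p$ changes the label and has $f(S)\le k$ is in NP.

*Proof.* In the first two cases $f(S)=|S|$, by (1) and because the identity is the only renaming, respectively. For the third, guess $S$ and a renaming. □

## 4 Computational Complexity

We begin with the decision problem, in which the classifier is fixed. The proofs for this section are in the Appendix.

**Definition 2 (d-SSG$_\Phi$).** Given an instance $I$ and an integer $k$, d-SSG$_\Phi$ is the problem of deciding whether $\mathrm{sf}_\Phi(I)\ge k$.

By Proposition 1, this problem is in NP on graphs of multiplicity 1. Allowing nodes to share features in pairs is enough to move it up one level.

**Theorem 1.** For every classifier $\Phi$, d-SSG$_\Phi$ is $\Sigma_2^p$-complete under Turing reductions, even on graphs of multiplicity 2. For a constant classifier, completeness holds under many-one reductions.

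Hence, unless the polynomial hierarchy collapses, structural semifactuals are strictly harder than counterfactuals for every classifier. Finiteness of the label set is needed: if every graph has its own label, only $S=\emptyset$ is valid.

We next ask whether approximation helps.

**Theorem 2.** For every classifier $\Phi$ and every $1\le r<2$, $r$-approximating $\mathrm{sf}_\Phi$ is NP-hard.

**Theorem 3.** For every classifier $\Phi$ and every $1\le r<3/2$, $r$-approximating $\mathrm{sf}_\Phi$ is $\Sigma_2^p$-hard.

The proof of Theorem 3 treats the problem as a game. One player perturbs the graph so as to encode an assignment. The other looks for a renaming that undoes the perturbation, and can do so cheaply only by presenting a probabilistically checkable proof. The difficulty is that cheap renamings compose, which creates unintended moves. We control all compositions with a finite group that acts like a free group on short words. A separate argument then transfers hardness from constant classifiers to all classifiers.

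The reductions use many different feature vectors, but these can be eliminated.

**Corollary 1.** Theorems 1–3 also hold on graphs whose nodes all have the same feature vector (in place of the multiplicity bound of Theorem 1).

| Problem | Symmetric difference | Edit distance |
|---|---|---|
| Counterfactual, decision | in NP | in NP [Prop. 1] |
| Semifactual, decision | in NP | $\Sigma_2^p$-complete [Thm. 1] |
| Semifactual distance, factor $r<2$ | in $\mathrm{FP}^{\mathrm{NP}}$ | NP-hard [Thm. 2] |
| Semifactual distance, factor $r<3/2$ | in $\mathrm{FP}^{\mathrm{NP}}$ | $\Sigma_2^p$-hard [Thm. 3] |

Table 1: Bounds that hold for every fixed classifier.

## 5 Computation

Under the symmetric difference, a semifactual can be found with polynomially many calls to a SAT solver. For structural semifactuals this fails even approximately.

**Corollary 2.** Let $\Phi$ be a classifier and $1\le r<3/2$. Unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle always returns a valid $S$ with $f(S)\ge\mathrm{sf}_\Phi(I)/r$.

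*Proof.* The oracle also computes $f(S)$, by binary search. Theorem 3 then gives $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}$. □

On the other hand, three candidates suffice to reach the factors of Theorems 2 and 3.

**Algorithm 1**

**Input:** an instance $(\mathcal G,E^p)$.

1. Let $S_1=E^p\cap E$, $S_2=E^p\setminus E$ and $S_3=E^p$.
2. Without an oracle, return the larger of $S_1$ and $S_2$.
3. With an NP oracle, return instead the $S_i$ that maximizes $f(S_i)$.

**Theorem 4.** Suppose $S_1,S_2,S_3$ are valid, as they always are for a constant classifier. Algorithm 1 runs in polynomial time and finds a valid $S$, together with $f(S)$, such that $f(S)\ge\frac12\mathrm{sf}_\Phi(I)$ without an oracle and $f(S)\ge\frac23\mathrm{sf}_\Phi(I)$ with an NP oracle.

*Proof.* By (1), $f(S_1)=|S_1|$ and $f(S_2)=|S_2|$. These sum to $|E^p|\ge\mathrm{sf}_\Phi(I)$, which gives the first bound. For any $S\subseteq E^p$, (1) also gives
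$$2f(S)\le|S|+\big(f(S_3)+|E^p|-|S|\big)=f(S_1)+f(S_2)+f(S_3).$$
This gives the second bound. □

Thus the constant in Theorem 2 cannot be raised unless $\mathrm P=\mathrm{NP}$, and the one in Theorem 3 cannot be raised unless the hierarchy collapses. Individual classifiers may be harder.

## 6 Related Work

**Explanations for GNNs.** The closest work is [Alfano *et al.*, 2026], which extends the even-if framework of [Alfano *et al.*, 2025] to graphs. Counterfactuals for GNNs are NP-hard [Verma *et al.*, 2024]. Sandrock *et al.* [2026] prove hardness of several explanation queries for particular fixed GNNs, including $\Sigma_2^p$-completeness of minimum sufficient reasons, which was known for multilayer perceptrons [Barceló *et al.*, 2020]. Sufficient reasons are sometimes also called semifactuals [Artelt *et al.*, 2025]. Their universal quantifier ranges over completions of the input, and they are trivial for a constant classifier. Ours ranges over renamings, and hardness holds for every classifier.

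**Edit distance and farthest points.** Approximating the edit distance of two given graphs is studied in [Arvind *et al.*, 2012; O'Donnell *et al.*, 2014]. Like the latter, our proof of Theorem 2 encodes linear equations by gadgets in the style of [Cai *et al.*, 1992]. The proof of Theorem 1 passes through a variant of the min-max clique problem of [Ko and Lin, 1995]. The covering radius of a code is another farthest-point problem that is hard to approximate at the second level [Guruswami *et al.*, 2005].

**Techniques.** Encoding the existential witness so that it can be recovered as part of a short list follows the approach of [Umans, 1999]. Lemma 2 combines three classical constructions: the proof that free groups are residually finite, the mod-2 covers of Cayley graphs used in [Arzhantseva *et al.*, 2012], and the representation of groups by graphs [Frucht, 1939].

## 7 Conclusions

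We have studied semifactuals that are far from the input as graphs, regardless of node names. For every polynomial-time classifier with finitely many labels they are complete for the second level of the polynomial hierarchy, and $2$ and $3/2$ are the exact hardness factors common to all such classifiers.

Our reductions use prescribed perturbation sets and graphs of unbounded degree, so they do not settle the case of molecules with valence constraints. Also, Theorem 2 concerns the optimal distance. For finding a graph in polynomial time under a constant classifier, we leave the best factor between $3/2$ and $2$.

## Appendix: Proofs

### A. From constant classifiers to all classifiers

**Lemma 1.** Fix a classifier $\Phi$ and a rational $\eta>0$, and let $I=(\mathcal G,E^p)$ be an instance.

(a) In polynomial time one can compute an instance $I'$ and an integer $m\ge1$ with
$$m f_I(E^p)\le\mathrm{sf}_\Phi(I')\le m(\mathrm{sf}_0(I)+\eta).$$

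(b) In polynomial time with an NP oracle one can compute at most $|C|$ instances $I_\lambda$ and an integer $m\ge1$ with
$$m\,\mathrm{sf}_0(I)\le\max_\lambda\mathrm{sf}_\Phi(I_\lambda)\le m(\mathrm{sf}_0(I)+\eta).$$

All these instances have the same multiplicity as $I$.

*Proof.* Let $c=|C|$. Form a disjoint union $\mathcal U$ of copies of $I$, replacing the feature vectors so that different copies use disjoint sets of them. Arrange the copies in layers $1,\dots,c$. Let $F_j$ be the set of slots in the first $j$ layers, with $F_0=\emptyset$, and give layer $j$ exactly $m_j=1+\lceil|F_{j-1}|/\eta\rceil$ copies. As $c$ is constant, $\mathcal U$ has polynomial size.

Renamings preserve each copy, so edit distance is additive over the copies. Let $S_0\subseteq F_{j-1}$ and $S\subseteq F_j$, and let $S^{(1)},\dots,S^{(m_j)}$ be the parts of $S$ in the copies of layer $j$. Then
$$0\le\delta(\mathcal U\oplus S_0,\mathcal U\oplus S)-\sum_{a=1}^{m_j}f_I(S^{(a)})\le|F_{j-1}|\le\eta m_j.\tag{2}$$
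In particular, every instance $(\mathcal U\oplus S_0,F_j)$ satisfies the claimed upper bound with $m=m_j$.

(a) Two of the $c+1$ graphs $\mathcal U\oplus F_0,\dots,\mathcal U\oplus F_c$ have the same label, say those with indices $i<j$. Take $I'=(\mathcal U\oplus F_i,F_j)$ and apply (2) with $S=F_j$.

(b) Let $C_j=\{\Phi(\mathcal U\oplus S):S\subseteq F_j\}$. Since $\emptyset\ne C_0\subseteq\dots\subseteq C_c\subseteq C$, some $j\ge1$ has $C_j=C_{j-1}$. Use the oracle to find such a $j$ and, for each $\lambda\in C_{j-1}$, a set $S_\lambda\subseteq F_{j-1}$ with $\Phi(\mathcal U\oplus S_\lambda)=\lambda$. Take $I_\lambda=(\mathcal U\oplus S_\lambda,F_j)$.

Let $S$ consist of a maximizer of $f_I$ in every copy of layer $j$. The label $\lambda$ of $\mathcal U\oplus S$ lies in $C_j=C_{j-1}$, and (2) gives $\mathrm{sf}_\Phi(I_\lambda)\ge m_j\mathrm{sf}_0(I)$. □

### B. Proof of Theorem 1

**Building blocks.** A *twin pair* $u$ consists of two nodes $u^0,u^1$ sharing a feature vector that no other node has. A renaming acts on twin pairs by a *switching* $y$, where $y_u=1$ if it exchanges $u^0$ and $u^1$, and $y_u=0$ otherwise.

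We use four kinds of blocks. In the table, $z$ is a new node with a feature vector of its own, and $j$ is the number of slots of the block that belong to $S$.

| Block | Edges | Slots | Mismatches |
|---|---|---|---|
| fixed pin on $u$ | $zu^0$ | none | $2y_u$ |
| free pin on $u$ | $zu^0$ | $zu^0,zu^1$ | $j+2(1-j)y_u$ |
| bond on $u,v$ | $u^0v^0$ | none | $2(y_u\vee y_v)$ |
| link on $u,v$ | $u^0v^0,u^1v^1$ | all four $u^av^b$ | $j+(4-2j)[y_u\ne y_v]$ |

**Membership.** Guess $S$, check that it is valid, and check that every renaming has at least $k$ mismatches.

**Construction.** Given a 3-CNF $\varphi(x,z)$ with $x\in\{0,1\}^n$, it is $\Sigma_2^p$-complete to decide whether $\varphi(x,\cdot)$ is unsatisfiable for some $x$ [Stockmeyer, 1976]. We call such an $x$ a *witness*.

Let $F$ be the following graph. Each variable has two adjacent literal vertices. Each clause has a triangle of occurrence vertices, each joined to the literal vertex of its negation. Let $K$ be the number of variables plus the number of clauses, and let $p_i,q_i$ be the literal vertices of $x_i$. Let $F_x$ be $F$ without the $n$ literal vertices that $x$ makes false. Its independence number satisfies $\alpha(F_x)\le K$, with equality exactly when $\varphi(x,\cdot)$ is satisfiable.

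Create a twin pair for each vertex of $F$, and further twin pairs $b,t_1,\dots,t_n$. Add:

- $K-1$ fixed pins on $b$;
- for each vertex $u$ of $F$, a bond on $b,u$, a free pin on $b$ and a free pin on $u$;
- for each edge $uv$ of $F$, a link on $u,v$ and two fixed pins on each of $u,v$;
- for each $i$, links on $t_i,p_i$ and on $t_i,q_i$, three fixed pins on $t_i$, and two fixed pins on each of $p_i,q_i$.

Call this instance $I$, and put $k=|E^p|-n$. A set $S$ is *tight* if it omits exactly one of the eight slots at each $t_i$ and contains all other slots.

**Sets that are not tight.** Switch exactly those $t_i$ whose eight slots all lie in $S$. Each such $t_i$ causes 6 mismatches. Elsewhere, the mismatches are the slots of $S$. Hence $f(S)<k$ unless $S$ is tight.

**Tight sets.** A tight $S$ defines an assignment $x$: the false literal among $p_i,q_i$ is the one whose link to $t_i$ has an omitted slot. Every $x$ arises in this way. We abbreviate $y_u$ to $u$. A switching has $k+2Q$ mismatches, where the four groups of blocks contribute to $Q$ as follows:

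- the first contributes $(K-1)b$;
- a vertex $u$ contributes $(b\vee u)-b-u=-bu$;
- an edge $uv$ contributes $-2[u\ne v]+2u+2v=4uv$;
- an index $i$ with true literal $p$ and false literal $q$ contributes $3t_i-2[t_i\ne p]-[t_i\ne q]+2p+2q$.

The last expression equals $q$ for $t_i=0$ and $4p+3q$ for $t_i=1$. Minimizing over the $t_i$ therefore leaves
$$Q=(K-1)b-b\sum_{u\in V(F)}u+4\sum_{uv\in E(F)}uv+\sum_{u\in V(F)\setminus V(F_x)}u.$$
For $b=0$ the minimum is $0$. For $b=1$ it is $K-1-\alpha(F_x)$, since dropping an endpoint of a selected edge decreases $Q$. So $f(S)=k$ if $x$ is a witness, and $f(S)=k-2$ otherwise.

Thus $\mathrm{sf}_0(I)\ge k$ exactly when a witness exists, which is the many-one reduction.

**Arbitrary classifiers.** First take $n=0$. If $\varphi$ is unsatisfiable then $f_I(E^p)=k$, and otherwise $\mathrm{sf}_0(I)\le k-1$. By Lemma 1(a) with $\eta=1/2$, $\varphi$ is unsatisfiable exactly when $\mathrm{sf}_\Phi(I')\ge mk$. An oracle for d-SSG$_\Phi$ on graphs of multiplicity 2 therefore answers NP queries.

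For general $n$, use this oracle to run Lemma 1(b) with $\eta=1/2$. A witness exists exactly when some $I_\lambda$ has $\mathrm{sf}_\Phi(I_\lambda)\ge mk$. □

### C. Proof of Theorem 2

Consider systems of $M$ linear equations over $\mathbb F_2$, with three variables each. For every small $\eta>0$, it is NP-hard to distinguish systems in which some assignment violates at most $\eta M$ equations from those in which every assignment violates at least $M/3$ [Håstad, 2001].

Create a twin pair for each variable, and a twin pair $b$ with $M$ free pins. These pins provide all $2M$ slots.

For each equation, let $J$ consist of its three variables, together with $b$ if its right-hand side is 1. Add one node for each even-weight vector $a\in\mathbb F_2^J$, adjacent to $u^{a_u}$ for all $u\in J$. The nodes of one equation share a new feature vector.

Under a switching $y$, mapping node $a$ to node $a'$ costs twice the Hamming distance between $a'$ and $a+y|_J$. If $y|_J$ has even weight, the equation can therefore be aligned at no cost. Otherwise each node costs at least 2, and adding a fixed unit vector to $a+y|_J$ attains this bound, for a total of $2^{|J|}\in\{8,16\}$. When $y_b=1$, odd weight means that the assignment $y$ violates the equation. The pins cost $|S|$ if $y_b=0$ and $2M-|S|$ if $y_b=1$.

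For a system of the first kind, every $S$ satisfies
$$f(S)\le\min\{|S|,\;2M-|S|+16\eta M\}\le(1+8\eta)M.$$
For a system of the second kind, $f(E^p)\ge\min\{2M,8M/3\}=2M$.

Lemma 1(a) now gives an instance whose value under $\Phi$ is at most $(1+9\eta)mM$ in the first case and at least $2mM$ in the second. Choose $\eta$ with $r(1+9\eta)<2$. □

### D. A gadget with a prescribed menu of renamings

Let $W$ be a set of twin pairs, and let $A,D$ be disjoint sets of size $q\ge1$. An *option* is a pair $v=(\xi_v,T_v)$ with $\xi_v\in\{0,1\}^W$ and $T_v\subseteq A\cup D$. Intuitively, when $W$ is switched by $\xi_v$, the option undoes the perturbation $T_v$ for a fee of about $q$.

**Lemma 2.** For every nonempty set $\mathcal V$ of options, one can construct a gadget attached to $W$, of size bounded in terms of $q$ and $|W|$, with the following properties. Its new nodes have new feature vectors, and each of its edges and slots has a new endpoint. Its slots are indexed by $A\cup D$.

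For $S\subseteq A\cup D$, let $\mu(\xi,S)$ be the least number of mismatches in the gadget over all renamings that switch $W$ by $\xi$. Then:

1. $\mu(\xi_v,S)\le q+2+|S\Delta T_v|$ for every $v\in\mathcal V$;
2. for every $\xi$, either $\mu(\xi,S)\ge|S|$, or $\mu(\xi,S)\ge q+|S\Delta T_v|$ for some $v\in\mathcal V$ with $\xi_v=\xi$.

*Proof.* We construct a permutation group in Steps 1–3, turn it into a graph in Step 4, and count mismatches in Steps 5 and 6. Permutations are composed from right to left.

**Step 1: one involution per option.** Put $\rho_v=\big||T_v\cap A|-|T_v\cap D|\big|\le q$. Take pairwise disjoint new sets $R_v$ of size $\rho_v$, and let $Y=A\cup D\cup\bigcup_vR_v$. Let $Y^+$ be the union of $D$ and of those $R_v$ for which $|T_v\cap A|>|T_v\cap D|$.

The set $T_v\cup R_v$ has equally many points inside and outside $Y^+$. Let $h_v$ be an involution of $Y$ that exchanges these two parts and fixes all other points. Then
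$$h_v(Y^+)=Y^+\Delta(T_v\cup R_v).$$

**Step 2: making the options independent.** Let $\Omega$ be the set of reduced words of length at most $q$ in the free group on $\mathcal V$, and let $o$ be the empty word. Left multiplication by $v$ is a partial injection of $\Omega$. Extend it to a permutation $e_v$.

For a word $w$, we write $e_w$ for the corresponding product of the $e_v^{\pm1}$, and likewise for the other generators below. By induction on length, $e_w(o)=w$ for all $w\in\Omega$.

Let $P_0=\Omega\times Y$ and $M_0=\Omega\times Y^+$. The permutation $e_v$ acts on the first coordinate of $P_0$ and preserves $M_0$. Let $h_v^\omega$ act as $h_v$ on the *fibre* $\{\omega\}\times Y$ and fix the other fibres.

Let $g_v$ act as $h_v^o\,e_v$ on $P_0$, and as the switching $\xi_v$ on the nodes of $W$. Let $\Gamma$ be the finite group generated by the $g_v$.

Consider $w=s_1\cdots s_\ell\in\Omega$, with $s_i=v_i^{\pm1}$ and prefixes $w_i=s_1\cdots s_i$. Using $e\,h_v^\omega=h_v^{e(\omega)}e$ to move all the $e$'s to the right, we obtain on $P_0$
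$$g_w=h_{v_1}^{\omega_1}\cdots h_{v_\ell}^{\omega_\ell}\,e_w,\qquad \omega_i=\begin{cases}w_{i-1}&\text{if }s_i=v_i,\\ w_i&\text{if }s_i=v_i^{-1}.\end{cases}\tag{3}$$

**Step 3: charging for word length.** Let $z_v$ be the even number in $\{q-\rho_v+1,\,q-\rho_v+2\}$. Thus $z_v\ge2$ and $q<\rho_v+z_v\le q+2$. Let
$$P_1=\{(\gamma,u,i,\beta):\gamma\in\Gamma,\ u\in\mathcal V,\ 1\le i\le z_u/2,\ \beta\in\{0,1\}\},$$
and let $M_1$ be the set of its points with $\beta=0$.

Extend $g_v$ to a permutation $\hat g_v$ that also acts on $P_1$. It first replaces $\gamma$ by $g_v\gamma$, and then flips $\beta$ at the points whose first two coordinates are $(1,v)$. Let $\Lambda$ be the group generated by the $\hat g_v$.

*Claim.* For every $\lambda\in\Lambda$ there is a reduced word $w=v_1^{\pm1}\cdots v_\ell^{\pm1}$ such that $\lambda$ acts as $g_w$ on $P_0$ and on the nodes of $W$, and
$$|\lambda(M_1)\Delta M_1|\ge z_{v_1}+\dots+z_{v_\ell}.\tag{4}$$

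To see this, write $\lambda=\hat g_{w'}$ for some word $w'$. Consider the Cayley multigraph of $\Gamma$, whose edge $(\gamma,v)$ joins $\gamma$ to $\gamma g_v$. The word $w'$ describes a walk from $1$ to $g_{w'}$.

Move the left multiplications to the right, as in (3). This shows that $\lambda(M_1)$ differs from $M_1$ exactly at the points $(\gamma,v,\cdot,\cdot)$ for which the walk crosses the edge $(\gamma,v)$ an odd number of times. Each such edge accounts for $z_v$ points. By degree parity, these edges contain a simple path from $1$ to $g_{w'}$, which is empty if $g_{w'}=1$. The path spells the required reduced word $w$, and the claim follows.

**Step 4: the graph.** The points of $P_0\cup P_1$ become nodes with one common new feature vector. A hub node with its own feature vector is joined to $M_0\cup M_1$. The slots are the pairs formed by the hub and $(o,a)$, for $a\in A\cup D$.

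Let $P$ consist of $P_0\cup P_1$ and the nodes of $W$. To enforce the group $\Lambda$ on $P$, add $2q$ copies of the following structure, with different feature vectors in different copies.

- There are nodes $n_\lambda$ and $n_{\lambda,p}$, for $\lambda\in\Lambda$ and $p\in P$.
- The node $n_{\lambda,p}$ is adjacent to $n_\lambda$ and to $\lambda(p)$.
- The nodes $n_\lambda$ share a new feature vector. For each $p$, the nodes $n_{\lambda,p}$ share another one.

Every $\tau\in\Lambda$ extends to these copies without mismatches, through $n_\lambda\mapsto n_{\tau\lambda}$ and $n_{\lambda,p}\mapsto n_{\tau\lambda,p}$.

Conversely, suppose that a renaming $\pi$ has no mismatch in some copy, and let $\pi(n_1)=n_\tau$ in that copy. Adjacency and features force $\pi(n_{1,p})=n_{\tau,p}$, and then $\pi(p)=\tau(p)$, for all $p\in P$. Hence a renaming whose restriction to $P$ is not in $\Lambda$ has at least $2q\ge|S|$ mismatches.

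It remains to consider renamings that act on $P$ as some $\lambda\in\Lambda$. Identifying $S$ with $\{o\}\times S$, their number of mismatches at the hub is
$$|\lambda(M_0)\Delta M_0\Delta S|+|\lambda(M_1)\Delta M_1|.\tag{5}$$

**Step 5: the upper bound.** For $\lambda=\hat g_v$, expression (5) equals $|S\Delta T_v|+\rho_v+z_v$. This proves property 1.

**Step 6: the lower bound.** Given $\lambda$, take $w=s_1\cdots s_\ell$ from the claim. If $\ell>q$, then (4) exceeds $2q\ge|S|$. So assume $\ell\le q$, in which case (3) applies.

If $\ell=0$ or $s_1=v_1^{-1}$, no $\omega_i$ equals $o$. Then $\lambda(M_0)$ agrees with $M_0$ on the fibre of $o$, and (5) is at least $|S|$.

Otherwise $s_1=v_1$, and $\omega_i=o$ holds only for $i=1$. The fibre of $o$ contributes $|S\Delta T_{v_1}|+\rho_{v_1}$ to (5). There are two cases.

- If $\ell=1$, then $\lambda$ switches $W$ by $\xi_{v_1}$. By (4), the total is at least $q+|S\Delta T_{v_1}|$.
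- If $\ell\ge2$, consider the fibre of $\omega_\ell\ne o$. The factor $h_{v_\ell}^{\omega_\ell}$ is the first to act on it, and changes the membership of every point of $R_{v_\ell}$. Another factor acts on this fibre only if $s_{\ell-1}=v_{\ell-1}^{-1}$ and $s_\ell=v_\ell$, and that factor is $h_{v_{\ell-1}}^{\omega_\ell}$. Since $w$ is reduced, we then have $v_{\ell-1}\ne v_\ell$, so it fixes $R_{v_\ell}$ pointwise. The fibre thus contributes at least $\rho_{v_\ell}$. With (4), the total is at least $(\rho_{v_1}+z_{v_1})+(\rho_{v_\ell}+z_{v_\ell})>2q\ge|S|$.

This proves property 2. □

### E. Proof of Theorem 3

We use three published results.

**Codes** [Guruswami and Sudan, 2000]. For every $\eta>0$ there are a finite alphabet $\Sigma$ and a polynomial-time encoding $\mathrm{Enc}:\{0,1\}^n\to\Sigma^N$ with the following property. Given a word, one can list in polynomial time all $x$ whose encoding agrees with it in at least $\eta N$ positions.

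**PCPs of proximity** [Ben-Sasson *et al.*, 2006; Dinur and Reingold, 2006]. Fix $\theta,\varepsilon>0$. From a nondeterministic circuit accepting a set $\mathcal L$ of bit strings, one can compute in polynomial time a list of tests. Each test reads $O(1)$ bits of a string $L$ and of an auxiliary proof. If $L\in\mathcal L$, some proof passes all tests. If $L$ has relative distance at least $\theta$ from $\mathcal L$, every proof passes at most an $\varepsilon$ fraction of them.

**Expanders** [Alon, 2021]. For every $\zeta>0$ and all sufficiently large $K$, one can construct in polynomial time a regular graph on $[K]$, of degree depending only on $\zeta$, whose nontrivial normalized eigenvalues have absolute value at most $\zeta$. By Chebyshev's inequality, for each $U\subseteq[K]$, at most $\zeta^2K/\varepsilon^2$ vertices have a fraction of neighbours in $U$ that differs from $|U|/K$ by more than $\varepsilon$.

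**Parameters.** Let $\varepsilon$ be the reciprocal of a large integer, and let $\varphi(x,z)$ be as in Appendix B. Take the code for $\eta=\varepsilon^4$. Choose $q=2^t$ with $q>|\Sigma|$ and $q\ge2/\varepsilon$. Identify $D$ with $\mathbb F_2^t$, and $\Sigma$ with a set of nonzero vectors of $\mathbb F_2^t$. Let $A$ be another set of size $q$.

For $\sigma\in\Sigma$, the set $H(\sigma)=\{j\in D:\langle\sigma,j\rangle=1\}$ has size $q/2$. For $T\subseteq A\cup D$ define
$$\mathrm{List}(T)=\{\sigma\in\Sigma:|H(\sigma)\Delta(T\cap D)|<(\tfrac12-\varepsilon)q\}.$$
At each such $\sigma$, the function $j\mapsto(-1)^{[j\in T]}$ on $D$ has a Fourier coefficient above $2\varepsilon$. Parseval's identity gives $|\mathrm{List}(T)|\le\varepsilon^{-2}$.

**The statement to be checked.** Encode a sequence $L=(L_1,\dots,L_N)$ of subsets of $\Sigma$ by $N|\Sigma|$ indicator bits. Let $\mathcal L$ consist of the sequences such that:

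- $|L_i|\le\varepsilon^{-3}$ for all $i$; and
- $\varphi(x,\cdot)$ is satisfiable for every $x$ that has $\mathrm{Enc}(x)_i\in L_i$ for at least $\varepsilon N$ indices $i$.

A nondeterministic circuit for $\mathcal L$ can be built in polynomial time. Indeed, for each $s\le\varepsilon^{-3}$, form the word made of the $s$-th elements of the $L_i$, filling gaps arbitrarily. The encoding of any $x$ as above agrees with one of these words in at least $\varepsilon^4N$ positions. The circuit therefore lists all such $x$ and guesses a satisfying assignment for each.

Take the tests for $\mathcal L$ with $\theta=\varepsilon/|\Sigma|$, and number them $1,\dots,K$. Repeating the list if necessary, we may assume that $K$ is large. Take an expander on $[K]$ with $\zeta^2\le\varepsilon^3/|\Sigma|$.

**The instance.** Create a twin pair for each bit of $L$, each bit of the auxiliary proof, and each indicator bit of sets $B_{i,k}\subseteq\Sigma$, for $i\in[N]$ and $k\in[K]$. A switching is then an assignment to all these objects. We say that $(i,k)$ *passes* if:

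- (P1) test $k$ accepts; and
- (P2) every $\sigma\notin L_i$ belongs to $B_{i,k'}$ for at most a $2\varepsilon$ fraction of the neighbours $k'$ of $k$.

Let $W_{i,k}$ consist of the bits of $B_{i,k}$ and the bits read by (P1) and (P2). Attach to $W_{i,k}$ a gadget from Lemma 2, with its own $2q$ slots, whose options are:

- $(\xi,\emptyset)$, for every $\xi$;
- $(\xi,T)$, whenever under $\xi$ the pair $(i,k)$ passes and $B_{i,k}=\mathrm{List}(T)$.

Since $q$ and $|W_{i,k}|$ are bounded by constants, this instance $I$ is built in polynomial time. Different gadgets share only the twin pairs above. Writing $S_{i,k}$ for the part of $S$ in gadget $(i,k)$, we therefore have
$$f_I(S)=\min_y\sum_{i,k}\mu_{i,k}(y|_{W_{i,k}},S_{i,k}).\tag{6}$$

**If there is no witness, then $\mathrm{sf}_0(I)\le(1+3\varepsilon)qNK$.** Given $S$, set $B_{i,k}=\mathrm{List}(S_{i,k})$. Let $L_i$ contain the symbols that lie in $B_{i,k}$ for at least $\varepsilon K$ values of $k$. Then $|L_i|\le\varepsilon^{-3}$. As there is no witness, $L\in\mathcal L$, and we choose a proof that passes all tests.

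Fix $i$. A symbol outside $L_i$ lies in fewer than $\varepsilon K$ of the sets $B_{i,k}$. By expansion, it violates (P2) for at most $\varepsilon K/|\Sigma|$ values of $k$. Hence at most $\varepsilon NK$ pairs fail in total.

Apply property 1 of Lemma 2. A passing gadget uses the option with $T=S_{i,k}$ and costs at most $q+2$. A failing gadget uses $T=\emptyset$ and costs at most $3q+2$. So (6) is at most
$$(q+2+2\varepsilon q)NK\le(1+3\varepsilon)qNK.$$

**If there is a witness $x$, then $\mathrm{sf}_0(I)\ge(1-5\varepsilon)(\frac32-\varepsilon)qNK$.** Put $\sigma_i=\mathrm{Enc}(x)_i$ and $S_{i,k}=A\cup H(\sigma_i)$, so that $|S_{i,k}|=3q/2$. Fix any switching $y$. Call $(i,k)$ *cheap* if its term in (6) is below $(\frac32-\varepsilon)q$.

By property 2 of Lemma 2, a cheap gadget has an option consistent with $y$ for which $|S_{i,k}\Delta T|<(\frac12-\varepsilon)q$. In particular, $T\ne\emptyset$ and $\sigma_i\in\mathrm{List}(T)$. Thus a cheap pair passes and has $\sigma_i\in B_{i,k}$. It suffices to show that at most $5\varepsilon NK$ pairs are cheap.

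Suppose first that $\sigma_i\in L_i$ for at least $2\varepsilon N$ indices. Since $x$ is a witness, every member of $\mathcal L$ has this property for fewer than $\varepsilon N$ indices. So $L$ has relative distance at least $\varepsilon/|\Sigma|$ from $\mathcal L$, and at most $\varepsilon NK$ pairs satisfy (P1).

Otherwise, the indices with $\sigma_i\in L_i$ account for at most $2\varepsilon NK$ pairs. For any other $i$, let $U=\{k:\sigma_i\in B_{i,k}\}$.

- If $|U|\le3\varepsilon K$, at most $3\varepsilon K$ pairs $(i,k)$ are cheap.
- If $|U|>3\varepsilon K$, expansion shows that $\sigma_i$ violates (P2) for all but $\varepsilon K$ values of $k$.

Altogether, at most $5\varepsilon NK$ pairs are cheap.

**Conclusion.** Choose $\varepsilon$ so that $r(1+4\varepsilon)<(1-5\varepsilon)(\frac32-\varepsilon)$. By Theorem 2, an oracle that $r$-approximates $\mathrm{sf}_\Phi$ answers NP queries. We can therefore run Lemma 1(b) on $I$, with error parameter $\varepsilon$.

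If there is no witness, every $\mathrm{sf}_\Phi(I_\lambda)$ is at most $(1+4\varepsilon)mqNK$. If there is one, some $\mathrm{sf}_\Phi(I_\lambda)$ is at least $(1-5\varepsilon)(\frac32-\varepsilon)mqNK$. The oracle distinguishes the two cases. □

### F. Proof of Corollary 1

Let $\mathcal G$ have $n$ nodes, and number its distinct feature vectors $1,2,\dots$ in lexicographic order. Obtain $\mathcal G^+$ by attaching $2n^2i$ leaves to every node with the $i$-th feature vector, and then making all feature vectors equal. We claim that $\delta(\mathcal G^+,\mathcal G^+\oplus S)=\delta(\mathcal G,\mathcal G\oplus S)$ for every $S\subseteq E^p$.

A renaming of $\mathcal G$ extends to the leaves at no cost, which gives one inequality. It also shows that an optimal renaming of $\mathcal G^+$ has fewer than $n^2/2$ mismatches, so it matches only nodes whose degrees differ by less than $n^2/2$. It must therefore map original nodes to original nodes with the same original features. Its restriction to them gives the other inequality.

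The map $\Phi^+(\mathcal G)=\Phi(\mathcal G^+)$ is a classifier, and $\mathrm{sf}_{\Phi^+}(\mathcal G,E^p)=\mathrm{sf}_\Phi(\mathcal G^+,E^p)$. Apply Theorems 1–3 to $\Phi^+$. □

## References

[Alfano *et al.*, 2025] G. Alfano, S. Greco, D. Mandaglio, F. Parisi, R. Shahbazian, and I. Trubitsyna. Even-if explanations: Formal foundations, priorities and complexity. In *AAAI*, 2025.

[Alfano *et al.*, 2026] G. Alfano, S. Greco, D. Mandaglio, F. Parisi, R. Shahbazian, and I. Trubitsyna. Semifactual explanations for GNN-based classification: Formal foundations, complexity and computation. 2026.

[Alon, 2021] N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 2021.

[Artelt *et al.*, 2025] A. Artelt, M. Olsen, and K. Tierney. On the hardness of computing counterfactual and semi-factual explanations in XAI. *TMLR*, 2025.

[Arvind *et al.*, 2012] V. Arvind, J. Köbler, S. Kuhnert, and Y. Vasudev. Approximate graph isomorphism. In *MFCS*, 2012.

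[Aryal and Keane, 2023] S. Aryal and M. T. Keane. Even if explanations: Prior work, desiderata & benchmarks for semi-factual XAI. In *IJCAI*, 2023.

[Arzhantseva *et al.*, 2012] G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 2012.

[Barceló *et al.*, 2020] P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. In *NeurIPS*, 2020.

[Ben-Sasson *et al.*, 2006] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM Journal on Computing*, 2006.

[Cai *et al.*, 1992] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

[Dinur and Reingold, 2006] I. Dinur and O. Reingold. Assignment testers: Towards a combinatorial proof of the PCP theorem. *SIAM Journal on Computing*, 2006.

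[Frucht, 1939] R. Frucht. Herstellung von Graphen mit vorgegebener abstrakter Gruppe. *Compositio Mathematica*, 1939.

[Grohe, 2024] M. Grohe. Some thoughts on graph similarity. arXiv:2411.10182, 2024.

[Guruswami and Sudan, 2000] V. Guruswami and M. Sudan. List decoding algorithms for certain concatenated codes. In *STOC*, 2000.

[Guruswami *et al.*, 2005] V. Guruswami, D. Micciancio, and O. Regev. The complexity of the covering radius problem. *Computational Complexity*, 2005.

[Håstad, 2001] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 2001.

[Ko and Lin, 1995] K.-I Ko and C.-L. Lin. On the complexity of min-max optimization problems and their approximation. In *Minimax and Applications*, 1995.

[O'Donnell *et al.*, 2014] R. O'Donnell, J. Wright, C. Wu, and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In *SODA*, 2014.

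[Sandrock *et al.*, 2026] C. Sandrock, T. Gärtner, and S. Malhotra. On the computational complexity of explaining graph neural networks. arXiv:2612.18457, 2026.

[Stockmeyer, 1976] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 1976.

[Umans, 1999] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *FOCS*, 1999.

[Verma *et al.*, 2024] S. Verma, B. Armgaan, S. Medya, and S. Ranu. InduCE: Inductive counterfactual explanations for graph neural networks. *TMLR*, 2024.
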